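# A Short Proof of the Regret Bound for Sequential Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we revisit the logarithmic regret bound of Tekin and van der Schaar for *Feedback Adaptive Learning* (FAL) in *sequential multi-armed bandit* (S-MAB) problems. The bound is false as printed. Under its stated assumptions no algorithm achieves it, and the printed update rule can cause linear regret even with two actions per round. After strengthening one assumption and correcting the update rule, we give a short proof of all three parts of the bound with the original parameters. The proof replaces a slot-by-slot chain of conditional probabilities by one union bound, in which each estimate is charged to the round of its first sample.

## 1 Introduction

In tutoring and in medical treatment, a learner often takes several actions, and sees a response to each, before any outcome can be measured. The S-MAB model of Tekin and van der Schaar [8] describes such problems. Its main result [8, Theorem 3] compares FAL with a myopic oracle and makes three claims: exploration has logarithmic regret, exploitation has no regret with probability $1-\epsilon$, and the expected total regret over $n$ rounds is at most the exploration bound plus $\epsilon n$.

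This theorem cannot be proved exactly as printed. We prove it after two substantive corrections, each justified by a counterexample.

1. FAL pools rewards from different histories. We assume that the pooled histories have equal means, whereas [8] assumes only that some of them have the same best next action.
2. FAL estimates the value of taking an action and then stopping. We exclude from this estimate the rounds in which it decided to stop after seeing the feedback to that action.

The proof in [8] treats the estimates as averages of unbiased samples, and these corrections supply that premise. We also fix four small points where they arise: an index in the gap, the normalization of the loss, the cost of the first action, and the rounding of the exploration threshold.

The main difficulty is that the threshold does not grow with the number of slots or feedback values, while the number of estimates does. A uniform union bound is therefore too weak. However, an estimate first sampled in round $s$ is only used after passing a threshold at least as high as that of round $s$. The chance that it ever misleads the learner decays like $1/s^2$. Each round starts at most two estimates, so these chances have a small sum however many estimates there are.

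Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 contains the algorithm and the whole proof. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Related Work

The closest proofs are those of [8] and its companion [9], which share one argument. They classify rounds by the slot at which FAL explores or stops, define an accuracy event for each slot, and condition each event on the preceding ones. In [8] this produces $l_{\max}$ factors, one per slot, but inequality (5) there uses the number of actions as the exponent. Our proof needs neither the classification nor the product. The later paper [10] treats a different model, with a known state map and observed intermediate rewards. Its algorithm divides the confidence level by the number of estimates, so its analysis does not give the present bound.

Logarithmic forced exploration and the associated counting argument are standard; see [11]. Chen, Pacchiano and Zhang [2] allocate confidence to states in their order of arrival, which is the closest precedent for our union bound. They design an exploration bonus for this purpose, whereas we observe that the threshold of FAL already makes such an allocation. Comparing two runs that agree until an error occurs is a familiar coupling device, called "identical until bad" in [1]. Selection bias in bandit sample means is studied in [5, 6].

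We use two classical inequalities, combined in the usual way [4].

- *Hoeffding's lemma* [3]. If $Y\in[0,1]$ has mean $\mu$, then $\mathrm E[e^{\lambda(Y-\mu)}]\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality* [12] (see also [7]). If $(M_j)$ is a nonnegative supermartingale whose first term has mean at most 1, then $\mathrm P(\sup_j M_j\ge x)\le 1/x$ for all $x>0$.

## 3 Problem Formulation

There is a set $\mathcal A$ of $A\ge2$ actions and a set $\mathcal F$ of $F$ feedback values, both finite. Action $a$ costs $c_a>0$. Each round $\rho=1,2,\dots$ starts at the empty history and builds a *history* $h=(a_1,f_1,\dots,a_t,f_t)$ of length $t\le l_{\max}$. Taking action $a$ at $h$ produces a feedback $f\sim p(\cdot\mid h,a)$ and leads to the history $haf$. We only consider histories that can occur.

The *options* at a history of length less than $l_{\max}$ are the actions, together with *stop* if the history is nonempty. At length $l_{\max}$ the learner must stop. Stopping at $h$ yields a reward in $[0,1]$, drawn from a law that depends only on $h$ and has mean $r(h)$. The *net reward* is this reward minus the costs of all actions in the round. The feedback and reward laws are unknown and are the same in every round.

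### 3.1 The Best First Benchmark

Define the *value* of an option by

$$v(h,stop)=r(h),\qquad v(h,a)=\sum_{f}p(f\mid h,a)\,r(haf).$$

Let $c(h,o)=c_o$ if $o$ is an action and $h$ is nonempty, and let $c(h,o)=0$ otherwise. The *best first* (BF) benchmark of [8] selects the option with the largest *score* $v(h,o)-c(h,o)$.

Let $\mathcal H$ be the set of histories of length less than $l_{\max}$ that BF reaches with positive probability. Let $\Delta_{\min}$ be the smallest difference between the best and second best scores at a history in $\mathcal H$. (The indexing in [8] skips histories of length one, which must be included.) The scores at the empty history lie in $[0,1]$, so $\Delta_{\min}\le1$.

**Assumption 1.** *The best option is unique at every $h\in\mathcal H$, so that $\Delta_{\min}>0$.*

**Assumption 2.** *The following hold for all $h,h'\in\mathcal H$.*

*(a) If $h$ and $h'$ have the same length and last feedback, then $v(h,a)=v(h',a)$ for all $a\in\mathcal A$.*

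*(b) If $h$ and $h'af$ have the same length, last action and last feedback, then $r(h)=r(h'af)$.*

For comparison, the *printed assumptions* of [8] are that the best option is unique at every history, and that $\arg\max_{a\in\mathcal A}v(h,a)$ agrees at BF histories with the same actions and last feedback. Assumption 1 follows from the first of these, and Assumption 2 strengthens the second. Assumption 2 holds automatically when $l_{\max}\le2$.

### 3.2 Definition of the Regret

We run the learner and BF on common randomness. In each round, draw in advance an independent feedback for every pair $(h,a)$ and an independent reward for every nonempty $h$. The regret of the round is the net reward of BF minus that of the learner. It is zero if they make the same choices. Let $R(n)$ be the total regret of the first $n$ rounds. Then $\mathrm E[R(n)]$ is the regret defined in [8, (2)].

Let $L>0$ be an upper bound on the regret of one round. The proof in [8] takes $L=1$, which is valid when net rewards lie in an interval of length one. In general $L=1+l_{\max}\max_a c_a$ works. Some such factor is needed, since FAL tries every action however costly it is.

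## 4 The Learning Algorithm

FAL stores rewards in *cells* of two separate kinds. At a history $h$ of length $t$ with last action $a$ and last feedback $f$, the options use the cells

$$k(h,stop)=(t,a,f),\qquad k(h,a')=(f,t+1,a')\quad(a'\in\mathcal A).$$

At the empty history, $f$ is a fixed null value. There are at most $2l_{\max}FA$ cells. Cell $k$ keeps the number $T_k$ of rewards entered in it and their mean $\hat\mu_k$. These means are the estimates $\hat r$ and $\hat y$ of [8].

The threshold $m_\rho$ is $D\log(\rho/\delta)$ rounded to an integer, either always up or always down. Rounding up gives exactly the test in [8], whose count of exploration rounds ignores the rounding. Our proof covers both choices.

> In round $\rho$, start at the empty history. At each history $h$ of length less than $l_{\max}$:
>
> 1. **Explore.** If some option $o$ has $T_{k(h,o)}<m_\rho$, select one such option: *stop* if it qualifies, and a random one otherwise. If it is an action, observe its feedback and then stop.
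> 2. **Exploit.** Otherwise, select an option maximizing $\hat\mu_{k(h,o)}-c(h,o)$.
>
> On stopping at a history $h'af$ with reward $Y_\rho$:
>
> 3. Enter $Y_\rho$ in cell $k(h'af,stop)$.
> 4. If this last action $a$ was selected in line 1, also enter $Y_\rho$ in cell $k(h',a)$.

Figure 1: Pseudocode for FAL with the corrected update.

The *printed update rule* performs line 4 in every round. The pseudocode in [8] also subtracts costs when choosing the first action, although BF does not. We follow BF, as the version in [9] does. This makes no difference when costs are equal.

A round is an *exploration round* if line 1 selects an option in it, and an *exploitation round* otherwise. Let $R_e(n)$ and $R_s(n)$ be their respective contributions to $R(n)$.

### 4.1 Regret Bound for FAL

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le1$. Run the algorithm of Figure 1 with $D\ge4/\Delta_{\min}^2$ and $\delta=\sqrt\epsilon/(A\sqrt{2\beta})$, where $\beta=\sum_{s\ge1}s^{-2}$. Then:*

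*(i) $R_e(n)\le 2Ll_{\max}FA\,m_n$ for all $n$, with probability 1.*

*(ii) With probability at least $1-\epsilon$, $R_s(n)=0$ for all $n$.*

*(iii) $\mathrm E[R(n)]\le L(2l_{\max}FA\,m_n+\epsilon n)$ for all $n$.*

*Proof.* Write $\Delta=\Delta_{\min}$. Since $D\ge4$ and $\delta<1/e$, the thresholds $m_\rho$ are positive. They are also nondecreasing.

Each exploration round $\rho\le n$ increments a counter that was below $m_n$. This happens at most $m_n$ times per cell, which proves (i). Part (iii) follows from (i) and (ii), because $R_s(n)\le Ln$. It remains to prove (ii).

Consider the *guided run*, which uses the same randomness as FAL but selects the option of BF in line 2. It makes all its decisions at histories in $\mathcal H$. We consider only the cells $k=k(h,o)$ with $h\in\mathcal H$. By Assumption 2, each has a well-defined target $\mu_k=v(h,o)$. Call $k$ *bad* if, at the start of some round $\rho$ of the guided run,

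$$T_k\ge m_\rho\quad\text{and}\quad|\hat\mu_k-\mu_k|\ge\Delta/2. \tag{1}$$

Suppose that no cell is bad. Whenever the guided run reaches line 2, every estimated score has error less than $\Delta/2$, so the option of BF is the unique maximizer. By induction on the decisions, FAL coincides with the guided run forever, and its exploitation rounds have zero regret. It is therefore enough to bound the probability of a bad cell. From now on, everything refers to the guided run.

Fix $k$. Let $I_\rho$ indicate that $Y_\rho$ is entered in $k$, and let $\mathcal G_\rho$ be the $\sigma$-field generated by the first $\rho$ rounds. Then

$$\mathrm E[Y_\rho\mid\mathcal G_{\rho-1},\,I_\rho=1]=\mu_k. \tag{2}$$

Indeed, entry in an action cell is decided at some $h'\in\mathcal H$ before the feedback to the action $a$ is seen, so the mean is $v(h',a)=\mu_k$. Entry in a stop cell is decided at some $h'af$ with $h'\in\mathcal H$ before the reward is seen, so the mean is $r(h'af)=\mu_k$ by Assumption 2(b).

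Let $B_{k,s}$ be the event that $k$ receives its first reward in round $s$. Conditionally on $B_{k,s}$, (2) and Hoeffding's lemma with $\lambda=\pm2\Delta$ show that

$$M^\pm_\rho=\exp\Big(\sum_{j=s}^{\rho}I_j\big[\pm2\Delta(Y_j-\mu_k)-\Delta^2/2\big]\Big),\qquad\rho\ge s,$$

are supermartingales whose first terms have mean at most 1. If (1) holds in round $\rho$, then $\rho>s$ and $T_k\ge m_s$, so one of $M^\pm_{\rho-1}$ is at least $e^{m_s\Delta^2/2}$. Ville's inequality gives

$$\mathrm P(k\text{ is bad}\mid B_{k,s})\le2e^{-m_s\Delta^2/2}\le2e^{1/2}(\delta/s)^2\le4\delta^2/s^2,$$

where we used $m_s\ge D\log(s/\delta)-1$, $D\Delta^2\ge4$ and $\Delta\le1$.

A bad cell must have a first reward. Each round enters its reward in at most two cells, so $\sum_k\mathrm P(B_{k,s})\le2$ for every $s$. Hence

$$\mathrm P(\text{some cell is bad})\le\sum_{s\ge1}\frac{4\delta^2}{s^2}\sum_k\mathrm P(B_{k,s})\le8\beta\delta^2=\frac{4\epsilon}{A^2}\le\epsilon.\qquad\square$$

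With $L=1$ and the threshold rounded down, Theorem 1 gives the three bounds of [8, Theorem 3] with their printed constants. With the threshold rounded up, the same constants hold once $D\log(n/\delta)\ge2l_{\max}-1$, because at most $(2l_{\max}-1)FA$ cells can trigger exploration.

The correction to line 4 is used only to obtain (2). Thus the proof also covers the printed update rule whenever that rule satisfies (2), which is the unbiasedness taken for granted in [8].

**Corollary 1.** *In Theorem 1, fix a horizon $n$, take $\epsilon=1/n$ and round the threshold down. Then*

$$\mathrm E[R(n)]\le L\Big(1+2l_{\max}FAD\log(A\sqrt{2\beta})+3l_{\max}FAD\log n\Big).$$

*Proof.* Substitute $n/\delta=A\sqrt{2\beta}\,n^{3/2}$ in (iii). $\square$

The same substitution is made in [8, Corollary 1], where the factor 3 is missing.

## 5 Illustrative Results

We now show that neither substantive correction can simply be dropped. Both examples have $\mathcal A=\{a,b\}$, $\mathcal F=\{0,1\}$ with 0 as the null value, deterministic rewards, equal costs and $L=1$. Neither depends on the four small points fixed above.

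**Example 1 (no algorithm achieves the bound under the printed assumptions).** Let $d\ge2$, $l_{\max}=d+1$ and $c_a=c_b=\gamma:=1/(2l_{\max})$. All feedbacks are independent fair bits. Fix a function $\sigma:\{0,1\}^d\to\{0,1\}$. A history containing $b$ has reward 0. Any other history has reward $2t\gamma$ if its length is $t\le d$. At length $d+1$ it has reward $2(d+\sigma(w))\gamma$, where $w$ lists its first $d$ feedbacks.

BF takes $a$ for $d$ slots, and takes it once more exactly when $\sigma(w)=1$. The best option is unique at every history, $\Delta_{\min}=\gamma$, and $a$ has larger value than $b$ at every history in $\mathcal H$. So the printed assumptions hold.

Let $w_\rho$ be the first $d$ feedbacks seen by BF in round $\rho$. Its net reward is $(d+\sigma(w_\rho))\gamma$, the largest available in that round. Thus no round has negative regret.

Now choose $\sigma$ uniformly at random and let $n=2^{d-1}$. For each $\rho\le n$, the string $w_\rho$ differs from all earlier ones with probability at least $1/2$. In that case $\sigma(w_\rho)$ is a fair bit independent of the learner's choices in the round. The learner's expected net reward is then at most $d\gamma$, while that of BF is $d\gamma+\gamma/2$. Hence for every learner there is a $\sigma$ with

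$$\mathrm E[R(n)]\ge n\gamma/4=2^{\,l_{\max}-5}/l_{\max}.$$

For $\epsilon=1/n$ and $D=4/\gamma^2$, the bound in (iii) is $O(l_{\max}^4)$. It therefore fails for large $l_{\max}$.

**Example 2 (the printed update rule has linear regret).** Let $l_{\max}=2$ and $c_a=c_b=0.1$. Action $a$ returns a fair bit, and $b$ always returns 0. Let

$$r(a,0)=0,\qquad r(a,1)=0.6,\qquad r(b,0)=0.2.$$

A history of length two has reward 1 if it begins with $(a,1,a)$, and reward 0 otherwise. BF starts with $a$, stops after feedback 0, and repeats $a$ after feedback 1. Its expected net reward is $0.35$. The printed assumptions and Assumptions 1 and 2 all hold, with $\Delta_{\min}=0.1$.

Run FAL with the printed update rule for $n$ rounds. The counting argument for (i) still applies, so there are at most $X:=16m_n$ exploration rounds. Every estimate used after the first action is exact, since its cell only ever receives one reward value. Hence an exploitation round stops if it reaches $(a,0)$ and continues if it reaches $(a,1)$.

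Let $N_f$ be the number of rounds so far that ended at $(a,f)$. Then $N_1\le X$. At the empty history, the estimate for $a$ is $0.6N_1/(N_0+N_1)$ and the estimate for $b$ is $0.2$. So an exploitation round can start with $a$ only while $N_0\le2N_1\le2X$. It follows that at most $2X+1$ exploitation rounds, and at most $3X+1$ rounds in all, reach $(a,0)$.

A round that starts with $a$ reaches $(a,0)$ with probability $1/2$. The expected number of rounds starting with $a$ is therefore at most $6X+2$. Such rounds have nonnegative regret, and every other round has net reward at most $0.1$. Thus

$$\mathrm E[R(n)]\ge(n-6X-2)/4=n/4-O(\log n).$$

This contradicts (iii) for every fixed $\epsilon<1/4$ and every fixed admissible $D$.

## 6 Conclusion

We showed that the regret bound for FAL fails as printed, and we proved a corrected version with the original parameters. The proof uses one coupling and one union bound over the rounds in which estimates are first sampled. Assumption 2 is a real restriction for $l_{\max}>2$, and we do not claim that it is the weakest possible. Example 1 shows that some assumption beyond the printed ones is needed by every algorithm.
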